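# Tight Approximation Bounds for GPU Pricing with Private Demands and Operating Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A customer who needs $n$ GPUs for $\lambda$ hours can always order more. We determine how much a vendor loses by using posted prices when customers have this freedom. Customers are independent and single-minded, have known finitely supported type distributions, and make one request each. The benchmark is the best Bayesian incentive compatible mechanism that collects all reports in advance. For *revenue*, we give a polynomial-time posted-price policy that earns a constant fraction of this benchmark, for any capacity and job sizes and without regularity. For *profit*, no constant is possible. Let $M$ be the largest job size times the longest duration. With a positive cost per GPU-hour, posted prices lose a factor $\Theta(\sqrt{\log M})$ in the worst case. With arbitrary monotone costs they lose $\Theta(\log M/\log\log M)$. The same policy attains both bounds. The loss comes from determinism: menus whose offers are served with stated probabilities earn $1/5$ of the benchmark under all monotone costs. With a cost per GPU-hour and at most $j$ distinct probabilities, the worst-case loss is $\Theta(1+\sqrt{(\log M)/j})$.

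## 1 Introduction

Most GPU vendors charge one rate per GPU-hour. Yu, Zhang, Zheng and Kandasamy [17] show that this can forgo most of the available revenue. They design nonlinear menus that approximate the best posted prices, for sales and for rentals. This raises a more basic question: are posted prices themselves close to the best way to sell GPUs?

*Limits of the existing model.* In [17], a customer considers only the menu entry for her own job. Suppose capacity is ample, and values are uniform on $[0,10]$ for one-GPU jobs and on $[0,2]$ for two-GPU jobs. The convex program of [17] then posts the prices $5$ and $1$, and a customer who may *pad* her request never pays $5$. That paper gives conditions under which its sales menus are monotone, but its general guarantees do not allow padding. Its objective is also revenue, whereas a running GPU consumes power and cooling.

**This work.** We let each customer's value, size and duration all be private, and we charge the vendor for the jobs it runs. We compare posted prices with all incentive compatible mechanisms. If size and duration were public, a cost would only shift the values, and a posted price would remain optimal for one customer [13]. With padding, different jobs are shifted by different amounts while still competing on one menu. We show that this makes the gap unbounded, and we find its exact order.

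### 1.1 Summary of our results and methods

Let $\overline N$ be the largest size and $L_{\max}$ the longest duration, and put $M=\overline N L_{\max}$. For sales, put $M=\overline N$. Logarithms are binary, and all hidden constants are absolute.

**One customer (§2).** A *lottery menu* lists offers that are served with stated probabilities. We call its distinct probabilities *tiers*. Posted prices have one tier.

*Hardness results.* With a cost per GPU, menus with $j$ tiers can lose a factor $\Omega(\sqrt{(\log M)/j})$ (Thm. 1). The instance assigns customer types to nested dyadic intervals of sizes.

*Methods.* We round any mechanism to a menu that matches this bound (Thm. 2). For arbitrary monotone costs taking $C$ values, posted prices lose $O(\log C/\log\log C)$. Against a mechanism with profit $\Pi$ and operating cost $\Gamma$, they lose $O(\sqrt{\log(2+\Gamma/\Pi)})$. Both bounds are tight. In particular, a large loss requires thin profit margins.

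**GPU sales and rentals (§3).** Finite capacity and sequential arrivals cost only a further constant factor, even if one job can fill the cluster (Thms. 3 and 4). With zero costs, this is a constant approximation to optimal revenue. The $(1-\epsilon)/4$ rental guarantee of [17] requires regularity and jobs using at most an $\epsilon$ fraction of capacity. Its benchmark excludes padding and is not comparable with ours. Appendix A tabulates the results.

**Related work.** With one customer, ordered sizes and zero cost, our model is the FedEx problem of Fiat et al. [10], whose optimum can require lotteries. Saxena et al. [16] bound the menu size needed for near-optimal revenue and pose the multi-buyer case as an open direction. For partial orders, Devanur et al. [7] show that prices are optimal under declining marginal revenue, and that optimal menus are otherwise unbounded in size. Dizdar et al. [8] treat private sizes in a dynamic knapsack under distributional conditions.

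Unbounded gaps between lotteries and prices are known for buyers with different values for different goods [3, 11]. Our customer has a single value, and our lower bound uses a single good. Production costs have been studied for bundling [12] and for two-part tariffs [2]. We know of no earlier bound on the gap for single-minded customers with production costs.

Several of our tools are borrowed. The reduction to one customer follows Alaei [1], and comparing profits at two different cost levels follows Chawla et al. [6]. The backward recursion adapts Rusmevichientong et al. [15], and the split at half the capacity is from knapsack prophet inequalities [9]. Discounting to protect incentives under rounding appears in [4]. Minimum cuts are used to optimize deterministic mechanisms in [18].

## 2 Pricing for one customer

The whole difficulty already appears with one customer and no capacity constraint.

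**Model.** A *shape* $G$ is an element of a finite partially ordered set. It is a size $n$ in sales, and a pair $(n,\lambda)$, ordered coordinatewise, in rentals. Serving $G$ costs $c(G)\ge0$, where $c$ is monotone. The customer's type $\tau=(G_\tau,v_\tau)$ has a known finitely supported distribution. She obtains value $v_\tau\ge0$ if she receives a shape $G\succeq G_\tau$, and zero otherwise. She maximizes expected value minus payment.

A *rule* gives each type a probability $x_\tau$ of receiving an adequate shape and an expected payment $P_\tau$, subject to
$$x_\tau v_\tau-P_\tau\ \ge\ \max\{0,\ x_{\tau'}v_\tau-P_{\tau'}\}\qquad\text{whenever } G_{\tau'}\succeq G_\tau. \tag{1}$$
Every incentive compatible, individually rational mechanism induces a rule. Its profit from type $\tau$ is at most
$$\pi_\tau=P_\tau-c(G_\tau)x_\tau .$$
The rule's *profit* is $\mathbb E[\pi_\tau]$ and its *cost* is $\mathbb E[c(G_\tau)x_\tau]$. Its *tiers* are the distinct positive values of $x_\tau$.

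An *offer* $(G,x,a)$, with $x\in(0,1]$ and $a\ge0$, serves shape $G$ with probability $x$ and charges $a$ upon service. A *menu* is a finite set of offers, of which the customer takes at most one. She breaks ties as the vendor recommends. A menu is *posted-price* if every offer has $x=1$.

The menus we construct are *closed*: with $(G,x,a)$ they contain the same offer for every smaller shape. Padding is then useless. Our lower bounds apply to all menus. Let $\mathcal M_1$ be the class of closed posted-price menus. For $2\le j\le\infty$, let $\mathcal M_j$ be the class of closed menus with at most $j$ tiers.

### 2.1 Limits of posted prices

**Theorem 1** (Worst-case lower bound). *Let $j\ge1$ be an integer and let $g\ge2$ be a power of two. There is a type distribution with sizes in $[2^{2jg^2}]$ and cost $c(n)=n$, and a lottery menu with profit $\Pi>0$, such that every rule with at most $j$ tiers has profit at most $1376\,\Pi/g$. The menu's cost is at most $2^{2jg^2}\Pi$. For $j=1$, there are at most $g^{4g+2}$ types.*

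*Proof outline and intuition.* Each type is a dyadic interval. She needs its left endpoint and, if served, pays its midpoint. One price can earn a markup from many nested intervals, provided it lies well inside all of them. About once in $g$ levels, the nesting jumps to a much shorter interval at the far left, and that price stops working. The lottery menu absorbs each jump by slightly lowering the service probability. A menu with $j$ tiers can absorb only about $j$ jumps. Appendix B.2 gives the proof.

### 2.2 Rounding a mechanism to a menu

**Theorem 2** (Rounding). *Let $j\ge1$ be an integer. Given a rule with profit $\Pi>0$ and cost $\Gamma$, some menu in $\mathcal M_j$ earns at least $\Pi/\alpha$, where we may take:*

*(a) $\alpha=O\big(1+\sqrt{(\log M)/j}\big)$, if all costs lie in $\{0,\kappa,\dots,M\kappa\}$ for some $\kappa>0$;*

*(b) $\alpha=O\big(1+\sqrt{\log(2+\Gamma/\Pi)/j}\big)$, for any monotone cost;*

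*(c) $\alpha=O(\log C/\log\log C)$, if the cost takes at most $C$ values, where $C\ge4$.*

*Proof outline and intuition.* Compare a type's markup with her surplus $v-c$. Suppose the markup is at least an $\eta$ fraction of the surplus. Then any offer that undercuts hers has a noticeably lower service probability, so we can keep $j$ narrow bands of probabilities and lose $O(1/(j\eta))$. Otherwise she can afford $1/\eta$ times her markup. Guessing that markup among $J$ scales then loses only $O(\eta J)$. Balancing the two losses gives $\sqrt{J/j}$. Outside these $J$ scales, differences in cost are negligible and the loss is constant. Appendix B.3 gives the proof.

## 3 GPU sales and rentals

**Model and objective.** The vendor has $B\ge\overline N$ GPUs. In each period $t\in[T]$ one customer arrives, with a type drawn independently from a known finitely supported distribution $D_t$. Her value and shape may be correlated. Serving $(n,\lambda)$ occupies $n$ GPUs in slots $t,\dots,t+\lambda-1$ and costs $c_t(n,\lambda)\ge0$, where $c_t$ is monotone. A sale occupies its GPUs forever. *Linear cost* means $\kappa n\lambda$ for rentals and $\kappa n$ for sales, with $\kappa>0$.

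A *policy* posts a menu in each period before seeing the current type. It may depend on the history and may be randomized. Our benchmark $\mathrm{OPT}$ is the supremum of expected profit over *admissible mechanisms*. These collect all $T$ reports at once, always respect capacity, and are Bayesian incentive compatible and interim individually rational. Arrival times are public.

### 3.1 A shadow-cost policy

The policy has two modes, each with a load function $\ell$.

- In the *small* mode, only shapes with $n\le B/2$ are offered, and $\ell(n)=2n/B$.
- In the *large* mode, any shape may be offered, and $\ell(n)=1$.

For each mode, set $y_u=0$ for $u>T$. For $t=T,\dots,1$, define the shadow cost
$$h_t(n,\lambda)=\ell(n)\sum_{u=t+1}^{t+\lambda-1}y_u ,$$
with $h_t=\infty$ on excluded shapes and $\lambda=\infty$ for sales. Choose a menu in $\mathcal M_j$ that maximizes expected profit from $D_t$ under the cost $c_t+h_t$. Let $y_t\ge0$ be that maximum.

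Run the mode with the larger value of $Y=\sum_t y_t$. In period $t$, post the chosen menu if the active jobs have total load below $1$, and post nothing otherwise.

**Theorem 3** (Guarantee under finite capacity). *Let an admissible mechanism have expected profit $\Pi>0$ and expected operating cost $\Gamma$. The shadow-cost policy respects capacity and has the following guarantees.*

1. *For finite $j$, it earns $\Omega(\Pi/\alpha)$, where $\alpha$ is any bound of Theorem 2 whose hypothesis holds for every $c_t$. In particular, with zero costs, posted prices earn $\Omega(\mathrm{OPT})$.*
2. *For $j=\infty$, it earns at least $\Pi/5$.*
3. *For $j\in\{1,\infty\}$, it can be computed in time polynomial in the explicit rational input.*

*Proof outline and intuition.* If the menu is posted in period $t$, the vendor expects to earn $y_t$ net of shadow costs. If it is not, earlier jobs have already been charged a shadow cost of at least $y_t$ for slot $t$. The policy therefore earns at least $Y$. The benchmark incurs only $O(Y)$ in shadow costs, and the rounding of §2.2 bounds the rest of its profit. Appendix B.4 gives the proof.

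### 3.2 Tightness

**Theorem 4** (Matching lower bounds). *Fix $\overline N$, $L_{\max}$, $T$, a finite $j$, and $B\ge T\overline N$, with $M\ge4$. The following hold for both sales and rentals.*

1. *For any linear cost, there is a stationary instance with $\mathrm{OPT}>0$ on which every policy whose menus have at most $j$ tiers earns $O\big(\mathrm{OPT}/(1+\sqrt{(\log M)/j})\big)$.*
2. *There is a stationary instance with monotone costs and $\mathrm{OPT}>0$ on which every posted-price policy earns $O(\mathrm{OPT}\cdot\log\log M/\log M)$.*

*The bounds for posted prices also hold for all mixtures of deterministic, dominant-strategy truthful, ex post individually rational auctions.*

Appendix B.5 gives the proof. The throttled policy of [17] is subject to these bounds, because it flips its coin before the customer chooses. To escape them, service must still be uncertain when she chooses.

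## 4 Conclusion

When customers can pad their jobs, posted prices remain within a constant factor of the optimal mechanism for revenue. For profit under linear cost, the worst-case factor is $\Theta(\sqrt{\log M})$, and $\Theta(\log M)$ tiers are necessary and sufficient to make it constant.

*Limitations.* The results give worst-case orders, and we have not optimized the constants. The hard instances have thin margins and irregular value distributions. We prove no running-time bound for $1<j<\infty$. Customers cannot wait, split jobs or retry lotteries. The last restriction matters: with retries, prices are optimal in the FedEx problem [5].

# Appendix

## A Summary of our results

| Cost | Menus | Worst-case ratio of OPT to the best policy |
|---|---|---|
| Zero | Posted prices | $O(1)$ |
| Linear | Posted prices | $\Theta(\sqrt{\log M})$ |
| Linear | At most $j$ tiers | $\Theta(1+\sqrt{(\log M)/j})$ |
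| Monotone | Posted prices | $\Theta(\log M/\log\log M)$ |
| Monotone | Any lotteries | At most $5$ |

## B Proofs

### B.1 Notation and a separation lemma

Fix a rule. Call $\tau$ *profitable* if $\pi_\tau>0$. By (1), a profitable type has $x_\tau>0$. For such a type we drop the subscript and write
$$c=c(G),\qquad m=v-c,\qquad s=\pi/x,\qquad \sigma=s/m,\qquad \delta=\pi/m=x\sigma .$$
We call $m$ her *surplus* and $s$ her *markup*. By (1), $0<s\le m$.

Primes refer to a second profitable type. If $G'\succeq G$, then $\Delta=c'-c\ge0$, and (1) gives
$$x'(m-\Delta-s')\le x(m-s). \tag{2}$$
For $\sigma\in[0,1]$ and $\varepsilon\in[0,1)$, multiplying out shows that
$$\frac{1-\sigma}{1-\varepsilon\sigma}\le 1-(1-\varepsilon)\sigma. \tag{3}$$
The *window* of $\tau$ is $W_\tau=[x-\tfrac78\delta,\ x-\tfrac9{14}\delta]$. It lies in $[0,1]$ and has length $\tfrac{13}{56}\delta>\tfrac29\delta$.

**Lemma 1.** *If $G'\succeq G$, $m'<m/2$ and $\Delta\le(s+s')/8$, then $W_\tau$ and $W_{\tau'}$ are disjoint.*

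*Proof.* By (2), $x'(m-s/8)\le x(m-s)+\tfrac98x's'$. Also $x's'=\delta'm'<\delta'm/2$. Divide by $m-s/8\ge7m/8$ and apply (3). This gives $x'<x-\tfrac78\delta+\tfrac9{14}\delta'$, so $W_{\tau'}$ ends before $W_\tau$ begins. □

### B.2 Proof of Theorem 1

**The instance.** Write $g=2^b$, $k=jg$ and $D=2kg$. Consider binary strings built from the two blocks $\mathsf R=1$ and $\mathsf L=0^b$. Let $i(w)$ be the number of blocks in $w$, and let $z(w)$ be the number of $\mathsf L$ blocks.

The types are the strings with $i(w)<kg$ and $z(w)\le2k$, including the empty string. Their lengths satisfy $|w|<kg+2k(b-1)\le D$. Let $[w]$ be the integer with binary digits $w$, and define
$$o_w=2^{D-1-|w|},\qquad n_w=1+2o_w[w],\qquad v_w=n_w+k\,o_w .$$
Type $w$ has size $n_w\in[2^D]$, value $v_w$ and surplus $k\,o_w$. Every extension of $w$ has its size in $[n_w,n_w+2o_w)$. Appending $\mathsf R$ adds $o_w$ to the size and halves $o_w$. Appending $\mathsf L$ keeps the size and divides $o_w$ by $g$.

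Draw an infinite sequence of independent blocks, each equal to $\mathsf L$ with probability $1/g$. Let $w_i$ consist of its first $i$ blocks, and let $\omega_w$ be the probability that this random path visits $w$. Give type $w$ the mass $\omega_w/o_w$. Normalizing the masses scales all profits equally, so we omit it.

For $j=1$, there are at most $kg\cdot(kg)^{2k}=g^{4g+2}$ types.

**The lottery menu.** Let $q=1-1/k$. For each type $w$, offer size $n_w$ with probability $q^{z(w)}$ at the price $a_w=n_w+o_w$. Her own offer gives her utility $q^{z(w)+1}k\,o_w$.

We check that she does not prefer the offer of a type $w'$ with $n_{w'}\ge n_w$. Let $d=z(w)+1-z(w')$. If $d\le0$, this follows from $a_{w'}\ge n_w$. For $d\ge1$, it suffices to show that
$$a_{w'}-n_w\ge d\,o_w, \tag{4}$$
since the deviation then yields at most $q^{z(w')}k\,o_w(1-d/k)\le q^{z(w')+d}k\,o_w$. There are three cases.

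- *$w'$ extends or equals $w$.* Since $d\ge1$, only $\mathsf R$ blocks were appended. So $d=1$ and $a_{w'}\ge n_w+o_w$.
- *$w$ properly extends $w'$.* Since $n_{w'}\ge n_w$, we have $w=w'\mathsf L^{d-1}$. So $a_{w'}-n_w=g^{d-1}o_w\ge d\,o_w$.
- *Neither extends the other.* Then $w=u\mathsf L\beta$ and $w'=u\mathsf R\beta'$, so $d\le z(\beta)+2$. As a binary string, $w=u0\gamma$, where $\gamma$ has at least $z(\beta)$ zeros. Hence
$$n_{w'}-n_w\ge2o_w\big(2^{|\gamma|}-[\gamma]\big)\ge2^{z(\beta)+1}o_w\ge d\,o_w .$$

This proves (4), so each type takes her own offer. For $i<kg$ we have $\mathbb E[z(w_i)]<k$. By Markov's inequality, $z(w_i)\le2k$ with probability at least $1/2$. Since $q^{2k}\ge1/16$,
$$\Pi=\sum_w\omega_w q^{z(w)}\ge kg/32 .$$
Every sale has cost at most $2^D$ and markup at least $1$. So the menu's cost is at most $2^D\Pi$.

**Rules with $j$ tiers.** Fix such a rule. For a profitable type $w$, put $r_w=s_w/o_w$. The rule's profit is at most the expected sum of $x_wr_w$ over the profitable types on the random path. We split these types into three groups.

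*Types with $r_w\le18/g$.* A path has at most $kg$ types, so these contribute at most $18k$.

*Types with $18/g<r_w<16$.* Suppose such a type $w$ is followed by the block $\mathsf L$. Let $w'$ be a later profitable type on the path with $x_{w'}=x_w$. Then $\Delta<2o_w/g$ and $o_{w'}\le o_w/g$. By (2),
$$s_{w'}\ge s_w-\Delta>16\,o_w/g\ge16\,o_{w'} .$$
So $w'$ is not in this group. Thus, on every path, at most $j$ types of this group are followed by $\mathsf L$.

The next block is $\mathsf L$ with probability $1/g$, independently of the past. So the path contains at most $jg=k$ types of this group in expectation. They contribute at most $16k$.

*Types with $r_w\ge16$.* Let $w$ and $w'$ be in this group, with $w'$ at least two blocks later. Then $m_{w'}\le m_w/4$ and $\Delta<2o_w\le s_w/8$. By Lemma 1, their windows are disjoint. Treating even and odd positions separately gives $\sum\delta_w\le9$ on every path. Since $x_wr_w=k\delta_w$, these types contribute at most $9k$.

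The total is at most $43k\le1376\,\Pi/g$. □

### B.3 Proof of Theorem 2

Fix a rule and a finite $j$. Given a closed menu, write $(G,\hat x,c+\hat s)$ for the offer that type $\tau$ takes, with $\hat x=\hat s=0$ if she takes none. A set $\mathcal A$ of profitable types is *$A$-priceable* if some random menu in $\mathcal M_j$ satisfies
$$\mathbb E\big[\hat x\,\hat s\,\mathbf 1\{\hat s\ge s/16\}\big]\ge\pi/A\qquad\text{for every }\tau\in\mathcal A .$$
A union of $A_i$-priceable sets is $(\sum_iA_i)$-priceable: use the $i$th random menu with probability proportional to $A_i$. Every monotone price function defines a menu in $\mathcal M_1\subseteq\mathcal M_j$.

Call $\mathcal A$ *coherent* if $\Delta\le(s+s')/8$ for all $\tau,\tau'\in\mathcal A$ with $G'\succeq G$ and $v'<c+m/2$.

**Lemma 2.** *A coherent set is $9$-priceable.*

*Proof.* Draw $\theta$ uniformly from $[0,1]$. Post $(G',1,v')$ for every $\tau'\in\mathcal A$ with $\theta\in W_{\tau'}$, and close the menu.

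Suppose $\theta\in W_\tau$. Then $\tau$ buys, since her own offer is present. If $G'\succeq G$ and $v'<c+m/2$, then $m'<m/2$, so Lemma 1 shows that the offer of $\tau'$ is absent. Hence $\hat s\ge m/2\ge s/2$. The required expectation is at least $\tfrac29\delta\cdot m/2=\pi/9$. □

**Lemma 3.** *Let $1\le j'\le j$ be an integer and let $0<\eta\le1/j'$. The types with $s\ge\eta m$ are $86/(j'\eta)$-priceable.*

*Proof.* Let $q=1-\eta/4$. The *band* of a type is the integer $b\ge0$ with $q^{b+1}<x\le q^b$. Draw an integer $b_0\ge1-j'$ with probability $(1-q)q^{b_0+j'-1}$. For every type with $s\ge\eta m$ and $b_0\le b<b_0+j'$, post
$$(G,\ q^{b-b_0},\ c+s/2),$$
and close the menu. It has at most $j'$ tiers, and it is posted-price if $j'=1$.

Suppose the offer of $\tau$ is present. It gives her positive utility, so she takes the offer of some $\tau'$ with $G'\succeq G$. Then $\hat s=\Delta+s'/2>0$. Her choice implies $q^{b'}(m-\hat s)\ge q^b(m-s/2)$, and therefore
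$$q^{b'}\ge q^b(1-\sigma/2)\ge q^b/2. \tag{5}$$

If $\hat s<s/8$, then $\Delta+s'<s/4$. By (2), (3) and $\sigma\ge\eta$,
$$q^{b'+1}<x'\le x(1-\tfrac34\sigma)\le q^b(1-\tfrac14\sigma)(1-\tfrac12\sigma)\le q^{b+1}(1-\tfrac12\sigma),$$
which contradicts (5). So $\hat s\ge s/8$ and $\hat x\hat s\ge q^{b-b_0}s/16$.

Summing over the $j'$ relevant values of $b_0$ gives an expectation of at least $j'(1-q)q^{j'-1}q^bs/16$. Since $q^{j'-1}\ge3/4$ and $q^bs\ge\pi$, this is at least $j'\eta\pi/86$. □

**Lemma 4.** *The following sets are $A$-priceable.*

*(i) For $\mu\in(0,1]$, the types with $s\ge\mu c$, with $A=O\big(1+\sqrt{\log(2/\mu)/j}\big)$.*

*(ii) If all costs lie in $\{0,\kappa,\dots,M\kappa\}$, all profitable types, with $A=O\big(1+\sqrt{(\log M)/j}\big)$.*

*(iii) If the cost takes at most $C$ values, $C\ge4$, all profitable types, with $A=O(\log C/\log\log C)$.*

*Proof of (i).* Put $J=\lceil\log(1/\mu)\rceil+4$, $j'=\min\{j,J\}$ and $\eta=(j'J)^{-1/2}$. The types with $s\ge8c$ are coherent, because $\Delta\le c'\le s'/8$. Lemma 3 covers the types with $s\ge\eta m$.

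Every remaining type has $s<\eta m$ and $2^i\le s/c<2^{i+1}$ for one of at most $J$ integers $i$. Choose $i$ uniformly among these, and post the monotone price $(1+2^i/\eta)\,c(G)$. For the correct $i$, the markup lies in $(s/(2\eta),\,s/\eta]$, which she can afford. So these types are $2\eta J$-priceable. In total, $A\le9+88\sqrt{J/j'}$.

*Proof of (ii).* The types with $s>\kappa$ are covered by (i) with $\mu=1/M$. Those with $s\le\kappa<m$ are $1$-priceable, using the price $c(G)+\kappa$. Those with $m\le\kappa$ are coherent, because $v'<c+m/2$ forces $\Delta<\kappa$ and hence $\Delta=0$.

*Proof of (iii).* Let $\rho\ge2$ be an integer. By Lemma 3 with $j'=1$, the types with $m\le\rho^4s$ are $86\rho^4$-priceable. Assume from now on that $m>\rho^4s$.

Rank the distinct costs increasingly, starting from $1$. Let $Q_i$ be the set of costs whose rank is divisible by $\rho^i$. Then $Q_0$ contains every cost, and $Q_H$ is empty for $H=\lfloor\log_\rho C\rfloor+1$. The *level* of a type is the largest $i$ such that $Q_i$ meets $[c,c+s/16]$. Her *anchor* is a point of this intersection. Fix $i<H$, and split the types of level $i$ into three groups.

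*Group 1: $[c,v]$ meets $Q_{i+1}$.* Price each shape at the least element of $Q_{i+1}$ that is at least its cost, or at $+\infty$ if there is none. The markup lies in $(s/16,m]$, so this group is $16$-priceable.

*Group 2: $[c,v]$ avoids $Q_{i+1}$, and $(c+s/8,v]$ meets $Q_i$.* Call the components of $\mathbb R\setminus Q_{i+1}$ *cells*. Each contains at most $\rho-1$ points of $Q_i$. The *candidates* of a cell are the numbers $d$ and $\rho^2d$, where $d$ is the distance between two distinct such points. A cell has fewer than $\rho^2$ candidates.

For a type in this group, $[c,v]$ lies in one cell. Some point of $Q_i$ in that cell is at distance $d\in(s/16,m]$ from her anchor. If $\rho^2d\le m$, take $r=\rho^2d$. Otherwise take $r=d$, which exceeds $m/\rho^2>\rho^2s$. In both cases $r$ is a candidate in $[\rho^2s/16,\,m]$.

Choose a uniformly random candidate $r$ in each cell. Price a shape whose cost lies in that cell at the smaller of $c(G)+r$ and the cell's right endpoint. Price a shape at cost if its cost lies in $Q_{i+1}$ or in a cell without candidates. The price is a nondecreasing function of cost, so it is monotone. Each type in the group pays a markup of at least $\rho^2s/16$ with probability at least $\rho^{-2}$. So this group is $16$-priceable.

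*Group 3: the rest.* Let $\tau,\tau'$ be in this group, with $G'\succeq G$ and $v'<c+m/2$. The anchor of $\tau'$ lies in $[c',v']\subseteq[c,v]$. Since $(c+s/8,v]$ avoids $Q_i$, this anchor is at most $c+s/8$. Hence $\Delta\le s/8$, and the group is coherent.

Altogether $A\le86\rho^4+41H$. Take $\rho=\max\{2,\lfloor(\log C)^{1/5}\rfloor\}$. □

**Lemma 5.** *Let $\mathcal A$ be $A$-priceable, and let $h$ be a monotone function from shapes to $[0,\infty]$. Under the cost $c+h$, some menu in $\mathcal M_j$ has profit at least*
$$\frac1{2A}\,\mathbb E\big[(\pi-32\,h(G)\,x)^+\,\mathbf 1_{\mathcal A}\big].$$

*Proof.* From the random menu, delete every offer $(G,x,a)$ with $a<c(G)+h(G)$. The menu stays closed, because $c+h$ is monotone. Every purchase now has nonnegative profit, and a type whose choice survives can keep it.

If $s\ge32h(G)$ and $\hat s\ge s/16$, then $\hat s\ge2h(G)$. So her choice survives and yields at least $\hat x\hat s/2$. Types with $s<32h(G)$ contribute nothing to the claimed bound. The bound therefore holds on average, and hence for some realization of the menu. □

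*Proof of Theorem 2.* Apply Lemma 5 with $h=0$. Parts (a) and (c) follow from Lemma 4(ii) and (iii). For (b), take $\mu=1/(2+2\Gamma/\Pi)$ in Lemma 4(i). The omitted profitable types have $\pi<\mu cx$, so they contribute at most $\mu\Gamma\le\Pi/2$. □

### B.4 Proof of Theorem 3

**Feasibility.** When a menu is posted, fewer than $B/2$ GPUs are busy in the small mode, and none are busy in the large mode. So every offered shape fits. It keeps fitting, because later admissions pass the same test.

**The policy earns at least $Y$.** Let $U_u$ be the total load of earlier jobs that are active in slot $u$. The shadow costs of all served jobs sum to $\sum_uy_uU_u$. The type in period $u$ is independent of $U_u$. Hence the expected profit is
$$\sum_uy_u\big(\Pr[U_u<1]+\mathbb E[U_u]\big)\ge Y .$$

**Bounding the benchmark.** For each $t$, the interim service probabilities and payments of the given mechanism form a rule. Write $x_t$ and $\pi_t$ for its quantities at the random type, whose shape is $(N_t,\Lambda_t)$. Since costs are monotone,
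$$\sum_t\mathbb E[\pi_t]\ge\Pi,\qquad\sum_t\mathbb E[c_tx_t]\le\Gamma .$$

Suppose there are sets $\mathcal A_t$ of profitable types and numbers $A',K$ such that, in both modes and for every $t$,
$$A'y_t\ge\mathbb E\big[(\pi_t-Kh_tx_t)^+\mathbf 1_{\mathcal A_t}\big]. \tag{6}$$

Let $S$ be the set of types with $n\le B/2$ in the small mode, and with $n>B/2$ in the large mode. The mechanism uses at most $B$ GPUs in slot $u$, and runs at most one job larger than $B/2$ there. Therefore
$$\sum_{t<u}\mathbb E\big[\ell(N_t)\,x_t\,\mathbf 1_S\,\mathbf 1\{t+\Lambda_t>u\}\big]\le\beta,$$
where $\beta=2$ in the small mode and $\beta=1$ in the large mode. Multiplying by $y_u$ and summing gives $\sum_t\mathbb E[h_tx_t\mathbf 1_S]\le\beta Y$. By (6),
$$\sum_t\mathbb E[\pi_t\mathbf 1_{\mathcal A_t\cap S}]\le(A'+\beta K)\,Y .$$
Adding the two modes shows that the policy earns at least
$$\frac1{2A'+3K}\sum_t\mathbb E[\pi_t\mathbf 1_{\mathcal A_t}]. \tag{7}$$

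**Part 1.** Each $h_t$ is monotone, so Lemmas 4 and 5 give (6) with $A'=2A$ and $K=32$. For bounds (a) and (c), let $\mathcal A_t$ contain all profitable types. For (b), keep those with $s\ge\mu c$, where $\mu=1/(2+2\Gamma/\Pi)$. In each case the sum in (7) is at least $\Pi/2$.

**Part 2.** Let $\mathcal A_t$ contain all profitable types. Post $(G,x,c+s)$ for each of them, close the menu, and delete the offers priced below $c_t+h_t$. By (1), every type with $s\ge h_t(G)$ is willing to take her own offer. All other purchases have nonnegative profit under $c_t+h_t$. So (6) holds with $A'=K=1$, and (7) gives $\Pi/5$.

**Part 3.** A rule with nonnegative payments is implemented by closing the offers $(G_\tau,x_\tau,P_\tau/x_\tau)$ with $x_\tau>0$. Such rules with at most $j$ tiers form a compact set, so the maximum defining $y_t$ is attained for $j\ge2$. For $j=\infty$, finding it is a linear program.

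For $j=1$, it suffices to price the non-excluded shapes in the support and then close the menu. Let $v_1<\dots<v_r$ be the values in the support. Rounding each price up to one of these values, or to $+\infty$, preserves monotonicity and the set of buyers.

Set $z_{G,i}=\mathbf 1\{p(G)\le v_i\}$ and $z_{G,0}=0$. The constraints are $z_{G,i}\le z_{G,i+1}$, and $z_{G',i}\le z_{G,i}$ for $G\preceq G'$. The objective is
$$\sum_{G,i}\big(v_i-c_t(G)-h_t(G)\big)\Pr[\text{shape }G,\ \text{value}\ge v_i]\,(z_{G,i}-z_{G,i-1}).$$
This is a maximum-weight closure problem, which one minimum cut solves [14].

In both cases, $y_t$ is an affine function of $y_{t+1},\dots,y_T$ whose coefficients have bit length polynomial in the input. So all numbers keep polynomial length. □

### B.5 Proof of Theorem 4

In sales, the sizes form a chain of length $M$. In rentals, one of the chains $\{(n,1)\}$ and $\{(1,\lambda)\}$ has length at least $\sqrt M$. We place the instance of Theorem 1 on this chain in every period. Capacity never binds, so posting the lottery menu throughout shows that $\mathrm{OPT}\ge T\Pi$.

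Condition on the history and on the menu posted in period $t$. The customer's choices form a rule with at most $j$ tiers. Likewise, a deterministic truthful auction that is ex post individually rational induces a one-tier rule once the other reports are fixed. By Theorem 1, the expected profit in either case is at most $1376\,T\Pi/g$. This bound is preserved under mixtures.

For part 1, multiply all values by $\kappa$, and take the largest power of two $g$ with $2jg^2\le\tfrac12\log M$.

For part 2, take $j=1$ and the largest power of two $g$ with $g^{4g+2}\le\sqrt M$. Replace each size in the instance by its rank, and let the original size be its cost. Extend this cost constantly beyond the last rank and along the other coordinate.

In either part, if no $g\ge2$ qualifies, the claimed factor is bounded by an absolute constant. The claim then holds on any instance with $\mathrm{OPT}>0$, since every policy or auction considered induces an admissible mechanism. □
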